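# A Memoryless Accelerated Method with Parameters for the Spectral Radius of a Nonnegative Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to choose the multipliers in the power-type step $x_i\leftarrow\mu_ix_i$ for a weakly irreducible nonnegative tensor of order $m$. We give each coordinate its own parameter $p_i\in[2,4]$, computed from the current Collatz ratios alone. The resulting bounds on the spectral radius are nested and satisfy $\log(\bar\lambda^{(k)}/\underline\lambda^{(k)})\le 80(m-1)D/(k+20)$ in every dimension, where $D$ is the Hilbert distance from the initial vector to the Perron vector. With one common parameter, even an adaptive one, the best dimension-free order is $k^{-1/2}$. The new method is also nearly optimal on each individual tensor. Consider the number of steps needed to halve the error from the worst initial vector in a ball. For our method it is at most 320 times the number for any memoryless rule that never widens the Collatz gap, or for any averaging scheme with memory. By the same measure, tuning a common parameter $p\ge1$ never gains more than a factor 244 over $p=2$.

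**Keywords** Nonnegative tensor · Power-type method · Acceleration · Linear convergence · Instance optimality · Complexity

**Mathematics Subject Classification** 15A18 · 15A69 · 47H09 · 65F15

## 1 Introduction

The Perron–Frobenius theory of nonnegative tensors was developed in [1–3]. Ng, Qi and Zhou [4] introduced the power-type method now called the NQZ method. Zhang and Qi [5] proved its linear convergence for essentially positive tensors, and Hu, Huang and Qi [6] treated a modified version for weakly irreducible tensors. Li, Yang and He [7] proposed to accelerate it by writing a step as $x_i\leftarrow\mu_ix_i$ and choosing the multipliers well. They analysed the family $\mu_i=\lambda_i^{1/(p(m-1))}$, where $\lambda_i$ is the $i$th Collatz ratio. They left open the choice of $p$ and the possible gain from other multipliers.

In logarithmic coordinates their method is a Krasnoselskii–Mann iteration, which was applied to nonlinear eigenproblems in [8, 9]. The residual of that iteration is $O(k^{-1/2})$ in every normed space [10, 11], and in general no sequence of step sizes improves this order [12]. The known way to reach $O(1/k)$ is Halpern's anchoring, which stores a vector and pulls every iterate towards it [13, 14]. Under an error bound, relaxed and restarted anchored iterations converge linearly; see [15] for Markov decision processes. Polynomial-time algorithms that are not of power type are given in [16]. Updates that treat the indices differently go back at least to Hall and Porsching [17], and the pumping algorithm [18] selects indices by their position in the current range of residuals. We know of no earlier dimension-free $O(1/k)$ bound for a method that uses only the current ratios.

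In this paper we show that acceleration needs no memory. It is enough to let $p$ vary between 2 and 4 according to the position of $\lambda_i$ in the current Collatz interval. For weakly irreducible nonnegative tensors we prove the following.

1. The new method has nested Collatz bounds, and its gap is at most $80D/(k+20)$, where $D$ is the initial Hilbert distance to the Perron vector (Theorem 3.3). For a common parameter the best dimension-free order is $k^{-1/2}$ (Example 5.1).
2. On each tensor, its worst halving time over a ball is within an absolute constant factor of a condition number $\kappa$. No memoryless rule that never widens the gap, and no averaging scheme, is faster by a factor above 320 (Theorem 4.3).
3. On each tensor, and by the same measure, $p=2$ is within a factor 244 of every adaptive choice of a common parameter $p\ge1$ (Theorem 4.5). There are tensors on which all such choices need order $\kappa^2$ steps (Example 5.1).

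Anchoring attains the same order $1/k$ with a smaller constant. What is new in the first result is that a stationary one-step rule attains it, with monotone bounds and without an anchor or restarts. The optimality statements do not cover Newton, momentum or extrapolation methods.

Section 2 collects the known results that we use and states the new method. Its convergence is analysed in Sect. 3. The two optimality theorems are proved in Sect. 4, and Sect. 5 gives examples.

We write $\mathbf 1$ for the all-ones vector and $t_+=\max\{t,0\}$. Inequalities and scalar functions act on vectors entrywise. Throughout, $m,n\ge2$ and
$$\|u\|=\max_iu_i-\min_iu_i ,$$
which is a norm on $\mathbb R^n/\mathbb R\mathbf 1$. Hilbert's projective metric on positive vectors is $d(x,y)=\|\log x-\log y\|$.

## 2 Preliminaries

We recall the basic notions and the method of [7], and then state the new algorithm.

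**Definition 2.1** ([1, 2]) For a tensor $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, put
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^na_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
If $x\in\mathbb C^n\setminus\{0\}$ and $(\mathcal Ax^{m-1})_i=\lambda x_i^{m-1}$ for all $i$, then $\lambda$ is an eigenvalue with eigenvector $x$. The spectral radius $\rho(\mathcal A)$ is the largest modulus of an eigenvalue.

**Definition 2.2** ([3, 6, 7]) For $\mathcal A\ge0$, let $G_{ij}$ be the sum of the entries $a_{ii_2\cdots i_m}$ with $j\in\{i_2,\dots,i_m\}$. The tensor is *weakly irreducible* if the matrix $G$ is irreducible, and *indirectly positive* if $G>0$.

All our tensors are nonnegative and satisfy $\mathcal A\mathbf 1^{m-1}>0$, as weakly irreducible ones do. For $x>0$ define the *Collatz ratios*, their extremes and the *gap* by
$$\lambda_i(x)=\frac{(\mathcal Ax^{m-1})_i}{x_i^{m-1}},\qquad \underline\lambda(x)=\min_i\lambda_i(x),\qquad \bar\lambda(x)=\max_i\lambda_i(x),\qquad \delta(x)=\frac1{m-1}\log\frac{\bar\lambda(x)}{\underline\lambda(x)}.$$
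Their values at an iterate $x^{(k)}$ are written $\lambda_i^{(k)}$, $\underline\lambda^{(k)}$, $\bar\lambda^{(k)}$ and $\delta_k$.

**Theorem 2.3** ([2, 3]) *For every $x>0$ we have $\underline\lambda(x)\le\rho(\mathcal A)\le\bar\lambda(x)$. If $\mathcal A$ is weakly irreducible, it has a positive eigenvector $x^*$, unique up to scaling, and its eigenvalue is $\rho(\mathcal A)$.*

We call $x^*$ the Perron vector. In logarithmic coordinates the NQZ step is the map
$$f(u)=\frac1{m-1}\log\big(\mathcal A(e^u)^{m-1}\big).$$
It has three properties:

- **(P1)** $u\le v$ implies $f(u)\le f(v)$;
- **(P2)** $f(u+t\mathbf 1)=f(u)+t\mathbf 1$ for all real $t$;
- **(P3)** each $f_i$ is convex, since a logarithm of a sum of exponentials of affine functions is convex.

Properties (P1) and (P2) give
$$\min_jv_j\le f_i(u+v)-f_i(u)\le\max_jv_j. \tag{2.1}$$
Hence $f$ is nonexpansive for $\|\cdot\|$. Note also that $\delta(e^u)=\|f(u)-u\|$.

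We state the method of [7] with a parameter that may change at each step. The choice $p_k=1$ is the NQZ method.

**Algorithm 2.4** Choose $x^{(0)}>0$. For $k=0,1,\dots$, choose $p_k$ and let $x^{(k+1)}$ be a positive multiple of the vector with entries $(\lambda_i^{(k)})^{1/(p_k(m-1))}x_i^{(k)}$.

For $u=\log x$ and $\theta=1/p_k$, this step is $u\mapsto(1-\theta)u+\theta f(u)$ modulo $\mathbb R\mathbf 1$.

**Lemma 2.5** ([10, 11]) *Let $T$ be a nonexpansive self-map of a bounded convex subset $C$ of a normed space. If $u^0\in C$ and $u^{k+1}=(u^k+Tu^k)/2$, then $\|Tu^k-u^k\|\le2\operatorname{diam}(C)/\sqrt{\pi k}$ for $k\ge1$.*

Take for $C$ a ball centred at $\log x^*$ in $\mathbb R^n/\mathbb R\mathbf 1$. For a weakly irreducible tensor, Algorithm 2.4 with $p=2$ then satisfies
$$\delta_k\le\frac{4\,d(x^{(0)},x^*)}{\sqrt{\pi k}}. \tag{2.2}$$

The new method gives each coordinate its own parameter.

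**Algorithm 2.6**

*Step 1* Choose $x^{(0)}>0$ and $\varepsilon\ge0$, and set $k=0$.

*Step 2* Compute the ratios $\lambda_i^{(k)}$. If $\delta_k\le\varepsilon$, stop.

*Step 3* For $i=1,\dots,n$, compute
$$s_i=\frac{\log(\lambda_i^{(k)}/\underline\lambda^{(k)})}{\log(\bar\lambda^{(k)}/\underline\lambda^{(k)})},\qquad p_i=\frac4{1+s_i},\qquad y_i=\left(\frac{\lambda_i^{(k)}}{\underline\lambda^{(k)}}\right)^{\frac1{p_i(m-1)}}x_i^{(k)}.$$
Put $x^{(k+1)}=y/\sum_iy_i$, increase $k$ by one and return to Step 2.

One iteration costs one tensor–vector product and $O(n)$ scalar operations. Except in Corollary 3.7 we take $\varepsilon=0$, and we regard the sequence as constant once it stops.

**Remark** The rule is motivated by conservation laws. On the cyclic tensor of Sect. 5, the vector $f(u)-u$ evolves by an upwind difference scheme. A common parameter gives a linear flux, so waves travel round the cycle and are damped only by diffusion. Algorithm 2.6 gives a quadratic flux, rescaled to the current amplitude, and such a flux damps waves much faster [19]. The proofs do not rely on this analogy.

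## 3 Convergence Analysis for Algorithm 2.6

We first prove the $O(1/k)$ bound and then deduce a linear rate.

We begin with a normalization. For any $u,w\in\mathbb R^n$, apply (2.1) at an index where $u-w$ is largest. This gives $\min_i(f(u)-u)_i\le\max_i(f(w)-w)_i$. Hence the number $c=\sup_u\min_i(f(u)-u)_i$ is finite, and for every $u$ it lies between the smallest and the largest entry of $f(u)-u$.

Fix a reference vector $z>0$ and put
$$F(u)=f(u+\log z)-\log z-c\mathbf 1.$$
The map $F$ satisfies (P1)–(P3). There are $\eta_-,\eta_+\ge0$ with
$$-\eta_-\mathbf 1\le F(0)\le\eta_+\mathbf 1,\qquad \eta_-+\eta_+=\delta(z). \tag{3.1}$$

Represent $x>0$ by $u=\log x-\log z$ modulo $\mathbb R\mathbf 1$, and put
$$r=F(u)-u,\qquad a=\min_ir_i\le0,\qquad b=\max_ir_i\ge0,\qquad \delta=b-a=\delta(x).$$
Suppose that $\delta>0$. Step 3 adds $(r_i-a)/4+(r_i-a)^2/(4\delta)$ to $u_i$. After dropping a constant independent of $i$, the step becomes
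$$u'=u+\varphi(r),\qquad \varphi(t)=\theta_0t+\frac{t^2}{4\delta},\qquad \theta_0=\frac14-\frac a{2\delta}. \tag{3.2}$$
We have $\varphi(0)=0$ and $\frac14\le\varphi'\le\frac34$ on $[a,b]$. In particular $\frac14\le\theta_0\le\frac34$. Write $r'=F(u')-u'$.

**Lemma 3.1** *For each $i$, the number $u_i'$ lies between $u_i$ and $F_i(u)$. Moreover, there is $q\in[a,b]$ such that*
$$F_i(u')-F_i(u)=\varphi(q),\qquad r_i'=(1-\theta)r_i+\theta q,\qquad\text{where }\ \theta=\theta_0+\frac{r_i+q}{4\delta}\in\Big[\frac14,\frac34\Big].$$
*In particular, $a\le r_i'\le b$.*

*Proof* The first assertion holds because $\varphi(r_i)$ lies between $0$ and $r_i$. By (2.1), $F_i(u')-F_i(u)$ belongs to $[\varphi(a),\varphi(b)]$, so it equals $\varphi(q)$ for some $q\in[a,b]$. Then $r_i'=r_i+\varphi(q)-\varphi(r_i)$. Since $\varphi$ is quadratic, $\varphi(q)-\varphi(r_i)=\theta(q-r_i)$ with $\theta=\varphi'((r_i+q)/2)$. ∎

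The next lemma is the main step. For $S>0$ let
$$h_S(t)=t_++\frac S2t^2.$$
We show that an upper bound on $u_i+h_S(r_i)$ survives an iteration while $S$ grows. Combining a function with a growing multiple of its squared gradient is the device behind Bernstein-type estimates for parabolic equations, such as Hamilton's [20].

**Lemma 3.2** *Suppose that $S\ge2/\delta$ and $u_j+h_S(r_j)\le M$ for all $j$. Then*
$$u_i'+h_{S'}(r_i')\le M+\eta_+\quad\text{for all } i,\qquad\text{where }\ S'=S+\frac4{9\delta}.$$

*Proof* Define $E=h_S\circ\varphi^{-1}$ on $[\varphi(a),\varphi(b)]$. Its derivative at $\varphi(t)$ is
$$\frac{St}{\theta_0+t/(2\delta)}\quad(t<0),\qquad\qquad\frac{1+St}{\theta_0+t/(2\delta)}\quad(t>0).$$
The first expression is negative and increasing in $t$. The second exceeds $1$, and it is nondecreasing because $S\theta_0\ge1/(2\delta)$. Thus $E$ is convex, and at every point it has a subgradient outside the open interval $(0,1)$. At the point $0$ we may take the subgradient $0$.

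Fix $i$, take $q$ and $\theta$ from Lemma 3.1, and put $v=\varphi(r)$. Let $\beta\notin(0,1)$ be a subgradient of $E$ at $\varphi(q)$. For every $j$,
$$u_j+\beta v_j\le M-E(v_j)+\beta v_j\le M-h_S(q)+\beta\varphi(q).$$
The right-hand side does not depend on $j$. So (P1), (P2) and (3.1) yield
$$F_i(u+\beta v)\le M+\eta_+-h_S(q)+\beta\varphi(q).$$
By (P3), the function $t\mapsto F_i(u+tv)$ is convex. Outside $(0,1)$ it lies above its secant through $t=0$ and $t=1$, so
$$F_i(u+\beta v)\ge F_i(u)+\beta\varphi(q).$$
Since $F_i(u)=u_i+r_i$, the last two inequalities give
$$u_i+r_i+h_S(q)\le M+\eta_+. \tag{3.3}$$

Average the hypothesis at index $i$ and (3.3) with weights $1-\theta$ and $\theta$:
$$u_i+\theta r_i+(1-\theta)h_S(r_i)+\theta h_S(q)\le M+\eta_+. \tag{3.4}$$
Put $\sigma=(r_i+q)/2$ and $\Delta=q-r_i$. The formula for $\theta$ shows that
$$u_i+\theta r_i=u_i'+\frac{r_iq}{4\delta}=u_i'+\frac{\sigma^2-\Delta^2/4}{4\delta}.$$
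The function $t_+$ is convex and $\theta(1-\theta)\ge3/16$. Therefore
$$(1-\theta)h_S(r_i)+\theta h_S(q)\ge h_S(r_i')+\frac S2\theta(1-\theta)\Delta^2\ge h_S(r_i')+\frac{3\Delta^2}{16\delta}.$$
Substituting both relations into (3.4), we obtain
$$u_i'+h_S(r_i')+\frac1{4\delta}\Big(\sigma^2+\frac{\Delta^2}2\Big)\le M+\eta_+.$$
Finally, $r_i'=\sigma+(\theta-\frac12)\Delta$ with $|\theta-\frac12|\le\frac14$. The Cauchy–Schwarz inequality gives $(r_i')^2\le\frac98(\sigma^2+\Delta^2/2)$. Hence the last term on the left is at least
$$\frac{2}{9\delta}(r_i')^2=h_{S'}(r_i')-h_S(r_i').\qquad ∎$$

**Theorem 3.3** *Let $\mathcal A$ be a nonnegative tensor with $\mathcal A\mathbf 1^{m-1}>0$, and let $\{x^{(k)}\}$ be generated by Algorithm 2.6. Then*
$$\underline\lambda^{(k)}\le\underline\lambda^{(k+1)}\le\rho(\mathcal A)\le\bar\lambda^{(k+1)}\le\bar\lambda^{(k)},$$
*and for every $z>0$ and every $k\ge0$,*
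$$\delta_k\le\frac{80\,d(x^{(0)},z)}{k+20}+80\,\delta(z). \tag{3.5}$$
*If $\mathcal A$ has a positive eigenvector $x^*$, as it does when it is weakly irreducible, then $d(x^{(k)},x^*)$ is nonincreasing and*
$$\log\frac{\bar\lambda^{(k)}}{\underline\lambda^{(k)}}\le\frac{80(m-1)\,d(x^{(0)},x^*)}{k+20}. \tag{3.6}$$

*Proof* The bounds are nested by Lemma 3.1 and Theorem 2.3.

We prove (3.5) at a fixed index $K$. We may assume $\delta_K>0$, so that $\delta_k>0$ for all $k\le K$. Put $D=d(x^{(0)},z)$. Choose the representative $u^0$ with entries in $[0,D]$, define $u^1,\dots,u^K$ by (3.2), and let $r^k=F(u^k)-u^k$.

By induction, using (2.1), (3.1) and Lemma 3.1, the entries of $u^k$ lie in $[-k\eta_-,\,D+k\eta_+]$. Thus the entries of both $u^k$ and $F(u^k)$ lie in
$$[-(k+1)\eta_-,\ D+(k+1)\eta_+]. \tag{3.7}$$
For $k\le K$, the length of this interval is at most $B=D+(K+1)\delta(z)$. Consequently $|r_i^k|\le\min\{B,\delta_k\}$ and $\delta_0\le2B$.

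Put $M_k=D+(k+1)\eta_++B$. Call $S>0$ *admissible at step $k$* if $u_i^k+h_S(r_i^k)\le M_k$ for all $i$. We need two facts for $k\le K$.

(i) The number $2/\delta_k$ is admissible. Indeed, $u_i^k+(r_i^k)_+=\max\{u_i^k,F_i(u^k)\}\le M_k-B$, and $(r_i^k)^2/\delta_k\le B$.

(ii) Every admissible $S$ satisfies $S\delta_k^2\le16B$. Indeed, some index has $|r_i^k|\ge\delta_k/2$. At that index (3.7) gives $S\delta_k^2/8\le M_k-u_i^k\le2B$.

Define
$$S_0=\frac2{\delta_0},\qquad S_{k+1}=\max\Big\{\frac2{\delta_{k+1}},\ S_k+\frac4{9\delta_k}\Big\}\quad(k<K).$$
By (i) and Lemma 3.2, $S_k$ is admissible at step $k$ for every $k\le K$. Put $t_k=\sqrt{BS_k}$. Then $t_k\ge t_0\ge1$, and (ii) says that $\delta_k\le4B/t_k$. Hence
$$t_{k+1}^2\ge t_k^2+\frac{4B}{9\delta_k}\ge t_k^2+\frac{t_k}9\ge\Big(t_k+\frac1{20}\Big)^2.$$
It follows that $t_K\ge1+K/20$ and $\delta_K\le80B/(K+20)$. This implies (3.5).

For $z=x^*$ we have $\delta(z)=0$, which gives (3.6). In this case $F(0)=0$. By (2.1) and Lemma 3.1, the entries of $u^{k+1}$ then lie between the extreme entries of $u^k$. So $d(x^{(k)},x^*)=\|u^k\|$ is nonincreasing. ∎

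**Remark** The proof of (3.5) uses only (P1)–(P3). It therefore applies to the Bellman operator $f$ of a finite Markov decision process. If $f(h)=h+c\mathbf 1$ has a solution, then (3.2) is a value iteration without an anchor whose span residual is at most $80\|u^0-h\|/(k+20)$. Convexity is used in (3.3), and we make no claim for maps that satisfy only (P1) and (P2).

Because the method has no memory, (3.6) can be applied afresh from every iterate. This gives a linear rate in terms of the following quantity, which the algorithm does not need to know.

**Definition 3.4** For a weakly irreducible tensor and $R>0$, the *condition number* is
$$\kappa(R)=\sup\Big\{\frac{d(x,x^*)}{\delta(x)}\ :\ 0<d(x,x^*)\le R\Big\}.$$

**Lemma 3.5** *We have $\frac12\le\kappa(R)<\infty$.*

*Proof* Take $z=x^*$, so that $F(0)=0$. Nonexpansiveness gives $\|F(u)-u\|\le2\|u\|$, which is the lower bound.

For the upper bound, write $F(u)=P(u)u$ with $P(u)=\int_0^1F'(tu)\,dt$. This matrix is stochastic and has the zero pattern of $G$, so it is irreducible. Suppose $(P(u)-I)v$ is a multiple of $\mathbf 1$. Looking at the extreme entries of $v$ shows that it is zero, and irreducibility then gives $v\in\mathbb R\mathbf 1$. Thus the continuous function $\|(P(u)-I)v\|$ is positive on the set $\{\|u\|\le R,\ \|v\|=1\}$. This set is compact modulo $\mathbb R\mathbf 1$, so the function has a positive minimum. ∎

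**Theorem 3.6** *Let $\mathcal A$ be weakly irreducible and $d(x^{(0)},x^*)\le R$. Then every $\lfloor160\kappa(R)\rfloor$ consecutive iterations of Algorithm 2.6 at least halve the distance to $x^*$. In particular,*
$$d(x^{(k)},x^*)\le2^{\,1-k/(160\kappa(R))}\,d(x^{(0)},x^*).$$

*Proof* By Theorem 3.3, all iterates stay within distance $R$ of $x^*$. Put $K=\lfloor160\kappa(R)\rfloor$ and apply (3.6) with initial vector $x^{(j)}$. This gives
$$d(x^{(j+K)},x^*)\le\kappa(R)\,\delta_{j+K}\le\frac{80\kappa(R)}{K+20}\,d(x^{(j)},x^*)\le\frac12\,d(x^{(j)},x^*).$$
The stated rate follows because the distance is nonincreasing. ∎

We end the section with a complexity bound, which is explicit for indirectly positive tensors.

**Corollary 3.7** *Let $\mathcal A$ be weakly irreducible and $0<\varepsilon<D=d(x^{(0)},x^*)$. Then Algorithm 2.6 stops after at most*
$$\Big\lceil\min\Big\{\frac{80D}\varepsilon,\ 160\,\kappa(D)\log_2\frac{4D}\varepsilon\Big\}\Big\rceil$$
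*iterations. If $\gamma=\min_{i\ne j}G_{ij}>0$ and $x^{(0)}=\mathbf 1$, then $D\le\log(\bar\lambda^{(0)}/\gamma)$ and $\kappa(D)\le(m-1)(\bar\lambda^{(0)}/\gamma)^m$.*

*Proof* The iteration count follows from (3.6), Theorem 3.6 and $\delta(x)\le2d(x,x^*)$.

Write $\rho=\rho(\mathcal A)\le\bar\lambda^{(0)}$. The eigenvalue equation at a smallest entry of $x^*$ gives $\rho\,(x^*_{\min})^{m-1}\ge\gamma\,x^*_{\max}(x^*_{\min})^{m-2}$. So $x^*_{\min}/x^*_{\max}\ge\gamma/\rho$, which bounds $D$.

Take $z=x^*$ and $P=F'(0)$. For $i\ne j$,
$$P_{ij}\ge\frac{\gamma\,(x^*_{\min})^{m-1}}{(m-1)\rho\,(x^*_{\max})^{m-1}}\ge\frac{(\gamma/\rho)^m}{m-1}.$$
Let a nonconstant $u$ be smallest at $i$ and largest at $j$. Convexity gives $F_i(u)-u_i\ge(Pu)_i-u_i\ge P_{ij}\|u\|$, while $F_j(u)-u_j\le0$. Hence $\|F(u)-u\|\ge P_{ij}\|u\|$, which bounds $\kappa(D)$. ∎

## 4 Optimality Analysis for Algorithms 2.6 and 2.4

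In this section we fix a weakly irreducible tensor $\mathcal A$ and a radius $R>0$, and we compare methods on this one tensor.

**Definition 4.1** The *halving time* $\tau(R)$ of a deterministic method is the least integer $K$ with the following property. For every $x^{(0)}$ with $d(x^{(0)},x^*)\le R$, there is $k\le K$ such that $d(x^{(k)},x^*)\le\frac12d(x^{(0)},x^*)$. If no such integer exists, $\tau(R)=\infty$.

We write $\tau_{\rm new}(R)$ for the halving time of Algorithm 2.6, and $\tau_2(R)$ for that of Algorithm 2.4 with $p=2$.

**Definition 4.2** (1) A *safe memoryless rule* computes positive multipliers $\mu_i$ as a function of $k$ and the current vector of ratios. We require that the step $x_i\leftarrow\mu_ix_i$ never increases the gap, for any positive $x$ and any weakly irreducible tensor of order $m$ and dimension $n$.

(2) In an *averaging scheme*, $\log x^{(k+1)}$ is, modulo $\mathbb R\mathbf 1$, a convex combination of the vectors $\log x^{(j)}$ and $f(\log x^{(j)})$ with $j\le k$. The weights may depend on anything, including $\mathcal A$ and $x^*$.

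The first class contains every choice of multipliers from the current ratios that always keeps the Collatz bounds nested. Examples are Algorithm 2.6 and the shifted NQZ method $\mu_i=(\lambda_i+\alpha)^{1/(m-1)}$ with $\alpha\ge0$. The second class contains Algorithm 2.4 with arbitrary $p_k\ge1$, and Halpern's iteration with arbitrary weights and restarts.

**Theorem 4.3** *Let $\mathcal A$ be weakly irreducible, and let $\tau(R)$ be the halving time of a safe memoryless rule or of an averaging scheme. Then $\tau(R)\ge\kappa(R)/2$. Consequently*
$$\tfrac12\kappa(R)\le\tau_{\rm new}(R)\le160\,\kappa(R)\le320\,\tau(R).$$

*Proof* We show that methods of both kinds satisfy
$$d(x^{(k)},x^{(0)})\le k\,\delta_0. \tag{4.1}$$

For an averaging scheme, put $u^j=\log x^{(j)}$. Nonexpansiveness gives $\|f(u^j)-u^0\|\le\|u^j-u^0\|+\delta_0$, and (4.1) follows by induction.

Now suppose that at some step a safe memoryless rule assigns the multipliers $\mu$ to a vector of ratios $\lambda$ with gap $\delta$. We claim that $\|\log\mu\|\le\delta$. We may assume that $\mu$ is not constant. Let $\nu$ be the transposition that exchanges an index of a largest entry of $\mu$ with an index of a smallest entry. For $0<t<1$, define a positive tensor $\mathcal B_t$ by
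$$(\mathcal B_tx^{m-1})_i=\lambda_i\Big[(1-t)\,x_{\nu(i)}^{m-1}+t\Big(\frac1n\sum_jx_j\Big)^{m-1}\Big].$$
Its ratios at $\mathbf 1$ are the numbers $\lambda_i$, so on this tensor the rule moves from $\mathbf 1$ to $\mu$. As $t\to0$, its ratios at $\mu$ tend to $\lambda_i(\mu_{\nu(i)}/\mu_i)^{m-1}$. Comparing the two exchanged indices shows that the limiting gap is at least $2\|\log\mu\|-\delta$. By safety it is at most $\delta$, which proves the claim. On $\mathcal A$, the $k$th step therefore has length at most $\delta_k\le\delta_0$, and (4.1) follows.

If the distance to $x^*$ has been halved at step $k$, then (4.1) and the triangle inequality give $k\delta_0\ge\frac12d(x^{(0)},x^*)$. Taking the supremum over $x^{(0)}$ yields $\tau(R)\ge\kappa(R)/2$. Algorithm 2.6 is itself a safe memoryless rule by Theorem 3.3, and its upper bound is Theorem 3.6. ∎

We turn to the choice of a common parameter. The next lemma is a variable-step form of the nonlinear Chernoff estimate [21]; see also [22]. We include its short proof.

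**Lemma 4.4** *Let $y^{j+1}=(1-\theta_j)y^j+\theta_jf(y^j)$ with $y^0=y$ and $\theta_j\in[0,1]$. Let $X_j$ be a sum of $j$ independent Bernoulli variables with means $\theta_0,\dots,\theta_{j-1}$. Then for every integer $l\ge0$, the $l$th iterate $f^l$ satisfies*
$$\|y^j-f^l(y)\|\le\mathbb E|X_j-l|\cdot\|f(y)-y\|.$$

*Proof* Put $\delta=\|f(y)-y\|$. For $j=0$, nonexpansiveness gives $\|y-f^l(y)\|\le l\delta$. Assume the assertion for $j$ and all $l$. Then
$$\|f(y^j)-f^l(y)\|\le\mathbb E|X_j+1-l|\,\delta.$$
For $l\ge1$ this follows from nonexpansiveness, and for $l=0$ it follows from $\|f(y^j)-y\|\le\|y^j-y\|+\delta$. Average this bound and the induction hypothesis with weights $\theta_j$ and $1-\theta_j$. ∎

**Theorem 4.5** *Let $\mathcal A$ be weakly irreducible. Let $\tau(R)$ be the halving time of Algorithm 2.4 under any rule for choosing $p_k\ge1$. The rule may depend on $\mathcal A$, on $x^*$ and on all the iterates. Then*
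$$\tau_2(R)\le244\,\tau(R).$$

*Proof* Assume that $K=\tau(R)$ is finite. Put $H=(I+f)/2$ and $u^*=\log x^*$, and let $D=\|u-u^*\|\le R$. The vector $y=H^{240K}(u)$ satisfies $\|y-u^*\|\le D$. By (2.2),
$$\delta:=\|f(y)-y\|\le\frac{4D}{\sqrt{240\pi K}}.$$

Run the competing rule from $y$ until the distance to $u^*$ is halved, and then run it once more from the point reached. This produces numbers $\theta_0,\dots,\theta_{j-1}\in[0,1]$ with $j\le2K$ and a vector $y^j$ with $\|y^j-u^*\|\le D/4$.

Let $l\le2K$ be an integer median of the corresponding variable $X_j$. A median minimizes the mean absolute deviation, so $\mathbb E|X_j-l|\le(\operatorname{Var}X_j)^{1/2}\le\sqrt{K/2}$. The variable corresponding to $2l$ steps of $H$ has mean $l$ and variance $l/2\le K$. Two applications of Lemma 4.4 give
$$\|y^j-f^l(y)\|\le\delta\sqrt{K/2},\qquad\|H^{2l}(y)-f^l(y)\|\le\delta\sqrt K.$$
Therefore
$$\|H^{240K+2l}(u)-u^*\|\le\frac D4+\frac{4(1+2^{-1/2})}{\sqrt{240\pi}}\,D\le\frac D2.$$
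Since $240K+2l\le244K$, the theorem follows. ∎

**Remark** This proof uses only nonexpansiveness. The step size $1/2$ is therefore optimal in the same sense for every nonexpansive self-map of a normed space with a unique fixed point. For tensors, (2.2) also gives $\tau_2(R)\le\lceil64\kappa(R)^2/\pi\rceil$. So the gain of Algorithm 2.6 over $p=2$ is at most quadratic.

## 5 Examples

We show that the quadratic gain occurs and that the order $1/k$ is sharp. Both examples are worked out analytically.

They use the cyclic tensor of any order $m$ and dimension $n\ge3$. Its nonzero entries are $a_{j,j+1,\dots,j+1}=1$, with indices taken modulo $n$. It is weakly irreducible, with $x^*=\mathbf 1$ and $f_j(u)=u_{j+1}$.

**Example 5.1** We first bound the condition number. Let $u$ be nonconstant, and suppose that $l$ steps round the cycle lead from a smallest entry to a largest one. Some difference $u_{j+1}-u_j$ is at least $\|u\|/l$, and another is at most $-\|u\|/(n-l)$. Hence $\|f(u)-u\|\ge4\|u\|/n$. For every $R$ we get
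$$\kappa(R)\le n/4,\qquad\tau_{\rm new}(R)\le40n.$$

Now run Algorithm 2.4 with arbitrary real numbers $\theta_k=1/p_k$. They may be adaptive, and over-relaxation is allowed. Put $\omega=e^{2\pi\mathrm i/n}$ and start from $u_j^0=\operatorname{Re}(c_0\omega^j)$, where $c_0\neq0$ and $D=\|u^0\|\le R$. Modulo constants,
$$u_j^k=\operatorname{Re}(c_k\omega^j),\qquad c_{k+1}=(1-\theta_k+\theta_k\omega)\,c_k.$$
The line through $1$ and $\omega$ has distance $\cos(\pi/n)$ from the origin, so $|c_{k+1}|\ge|c_k|\cos(\pi/n)$. For any complex $\zeta$, the vector $(\operatorname{Re}(\zeta\omega^j))_j$ has seminorm between $2|\zeta|\cos(\pi/n)$ and $2|\zeta|$. It follows that
$$d(x^{(k)},x^*)\ge D\cos^{k+1}\frac\pi n,\qquad\delta_k\ge2D\sin\frac\pi n\,\cos^{k+1}\frac\pi n.$$
Since $\cos^{k+1}(\pi/n)\ge1-(k+1)\pi^2/(2n^2)$, every rule for a common parameter has
$$\tau(R)\ge\frac{n^2}{\pi^2}-1\ge\frac{16}{\pi^2}\kappa(R)^2-1. \tag{5.1}$$
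For a given $k$, the choice $n=\lceil\pi\sqrt{k+1}\,\rceil$ gives
$$\delta_k\ge D\sin\frac\pi n\ge\frac{2D}n\ge\frac D{3\sqrt{k+1}}.$$
Thus no common parameter improves the order in (2.2) uniformly in the dimension.

**Remark** The bound (5.1) also holds for every rule $\log\mu=\Phi_k(f(u)-u)$ in which $\Phi_k$ is differentiable at $0$ and commutes with permutations of the indices. The shifted NQZ method is such a rule. Indeed, symmetry forces $\Phi_k(0)\in\mathbb R\mathbf 1$ and $\Phi_k'(0)=\theta_kI+\beta_k\mathbf 1\mathbf 1^{\rm T}$. Letting $c_0\downarrow0$ then reduces any fixed number of steps to the case above. So a symmetric memoryless rule must be nonsmooth at equal ratios if it is to have halving time $O(\kappa)$ on all these tensors. In Algorithm 2.6 the nonsmoothness comes from the division by the current gap.

**Example 5.2** We adapt the usual chain construction for lower bounds (compare [14]). Consider any method, with or without memory, that gives equal multipliers to two indices whose ratios have agreed at all steps so far. Let $n=2N$, and put $u_j^0=0$ for $1\le j\le N$ and $u_j^0=D$ for $N<j\le2N$.

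For $k<N$, up to a common additive constant,
$$u_j^k=0\quad(1\le j\le N-k),\qquad u_j^k=D\quad(N<j\le2N-k).$$
This follows by induction, because all indices in these two ranges except the last of each have had ratio $1$ throughout. Hence $k+1$ consecutive differences $u_{j+1}^k-u_j^k$ sum to $D$, and another $k+1$ sum to $-D$. Therefore
$$\delta_k\ge\frac{2D}{k+1}.$$
For this class of methods, the dimension-free bound (3.6) is best possible up to a factor 40.

## References

[1] Chang, K.C., Pearson, K., Zhang, T.: Perron–Frobenius theorem for nonnegative tensors. Commun. Math. Sci. **6**, 507–520 (2008)

[2] Yang, Y., Yang, Q.: Further results for Perron–Frobenius theorem for nonnegative tensors. SIAM J. Matrix Anal. Appl. **31**, 2517–2530 (2010)

[3] Friedland, S., Gaubert, S., Han, L.: Perron–Frobenius theorem for nonnegative multilinear forms and extensions. Linear Algebra Appl. **438**, 738–749 (2013)

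[4] Ng, M., Qi, L., Zhou, G.: Finding the largest eigenvalue of a nonnegative tensor. SIAM J. Matrix Anal. Appl. **31**, 1090–1099 (2009)

[5] Zhang, L., Qi, L.: Linear convergence of an algorithm for computing the largest eigenvalue of a nonnegative tensor. Numer. Linear Algebra Appl. **19**, 830–841 (2012)

[6] Hu, S., Huang, Z.H., Qi, L.: Strictly nonnegative tensors and nonnegative tensor partition. Sci. China Math. **57**, 181–195 (2014)

[7] Li, Y.-Y., Yang, Q.-Z., He, X.: A method with parameter for solving the spectral radius of nonnegative tensor. J. Oper. Res. Soc. China **5**, 3–25 (2017)

[8] Gaubert, S., Stott, N.: A convergent hierarchy of non-linear eigenproblems to compute the joint spectral radius of nonnegative matrices. Math. Control Relat. Fields **10**, 573–590 (2020)

[9] Akian, M., Gaubert, S., Naepels, U., Terver, B.: Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii–Mann iteration. arXiv:2305.02458 (2023)

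[10] Baillon, J.-B., Bruck, R.E.: The rate of asymptotic regularity is $O(1/\sqrt n)$. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 51–81. Dekker, New York (1996)

[11] Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Israel J. Math. **199**, 757–772 (2014)

[12] Contreras, J.P., Cominetti, R.: Optimal error bounds for non-expansive fixed-point iterations in normed spaces. Math. Program. **199**, 343–374 (2023)

[13] Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)

[14] Lee, J., Ryu, E.K.: Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. In: International Conference on Learning Representations (2025)

[15] Zurek, M., Chen, Y.: Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786 (2026)

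[16] Friedland, S., Gaubert, S.: Complexity of geometric programming in the Turing model and application to nonnegative tensors. arXiv:2301.10637 (2023)

[17] Hall, C.A., Porsching, T.A.: Computing the maximal eigenvalue and eigenvector of a nonnegative irreducible matrix. SIAM J. Numer. Anal. **5**, 470–474 (1968)

[18] Boros, E., Elbassioni, K., Gurvich, V., Makino, K.: A pumping algorithm for ergodic stochastic mean payoff games with perfect information. In: Integer Programming and Combinatorial Optimization, Lecture Notes in Computer Science 6080, pp. 341–354. Springer, Berlin (2010)

[19] Lax, P.D.: Hyperbolic systems of conservation laws II. Commun. Pure Appl. Math. **10**, 537–566 (1957)

[20] Hamilton, R.S.: A matrix Harnack estimate for the heat equation. Commun. Anal. Geom. **1**, 113–126 (1993)

[21] Miyadera, I., Ôharu, S.: Approximation of semi-groups of nonlinear operators. Tôhoku Math. J. **22**, 24–47 (1970)

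[22] Vigeral, G.: Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces. ESAIM Control Optim. Calc. Var. **16**, 809–832 (2010)
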